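\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\LM{{\mathcal L}}
\def\XM{{\mathcal X}}
\def\EB{{\mathbb E}}
\def\RB{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Convergence Proof for Scalable Stochastic ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most convergence proofs for stochastic ADMM (alternating direction method of multipliers) pass through a primal-dual variational inequality. This is how Zhao, Li and Zhou obtained the $O(1/T)$ rate of their method SCAS-ADMM on general convex problems, where $T$ counts outer iterations. Their proof takes five lemmas, two of them imported, and needs an auxiliary multiplier sequence and a test multiplier. In this paper, we prove the same bound, with the same constants, by estimating one convex function from both sides. This shows on every run that the error of ADMM is at most the average regret of its inner loops plus an $O(1/T)$ term. The proof is self-contained, takes about a page, and involves no multipliers other than those the algorithm computes.
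\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADMM)~\cite{boyd} applies to problems with two blocks of variables tied by a linear constraint:
\begin{align}\label{eq:problem}
\min_{x,y}~P(x,y)=f(x)+g(y)\qquad \text{s.t.}\quad Ax+By=c,
\end{align}
where $f$ and $g$ are convex, $A\in\RB^{l\times p}$, $B\in\RB^{l\times q}$ and $c\in\RB^l$. In learning problems, $f=\frac1n\sum_{i=1}^n f_i$ is an average of losses and $g$ is a regularizer.

Batch ADMM has an $O(1/T)$ ergodic rate~\cite{heyuan,wang}, but each iteration touches all $n$ losses. STOC-ADMM~\cite{ouyang} samples one loss per iteration and has rate $O(1/\sqrt T)$. SA-ADMM~\cite{zhong} recovers $O(1/T)$ by keeping a table of past gradients. SCAS-ADMM, due to Zhao, Li and Zhou~\cite{zhao}, replaces the table by an inner loop of stochastic variance reduced gradient (SVRG) steps~\cite{svrg}. Their main result, Theorem~1 of~\cite{zhao}, gives the rate $O(1/T)$ in the number of outer iterations. Later work such as SVRG-ADMM~\cite{zheng} and AS-ADMM~\cite{bai} changes the algorithm, and we know of no later proof of that theorem.

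The proof in~\cite{zhao} follows the variational inequality approach of~\cite{heyuan,ouyang,zhong}. It estimates the two primal variables and an auxiliary multiplier separately, combines the estimates through a primal-dual operator, averages, and finally chooses a test multiplier to expose the constraint violation.

In this paper, we show that these devices can be dropped. The contributions are the following:
\begin{itemize}
\item The three separate estimates are replaced by a lower and an upper bound on one function, the augmented Lagrangian with $y$ frozen at the solution. Each bound comes from expanding a square.
\item The objective error and the constraint violation are bounded together on every run. No test multiplier or optimal multiplier is needed, and probability enters only through the unbiasedness of the sampled gradient.
\item Theorem~1 of~\cite{zhao} follows with its original constants, for arbitrary step sizes and inner loop lengths.
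\end{itemize}
Several ingredients are known from other settings. They are credited in Section~\ref{sec:compare}.

\section{Background}
\subsection{Convex and Smooth Functions}
Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. A function is \emph{$\nu$-smooth} if its gradient is $\nu$-Lipschitz. Besides Jensen's inequality, we use three textbook facts.
\begin{itemize}
\item[(F1)] If $\phi$ is convex, $\phi(0)=0$ and $s\in\partial\phi(a)$, then $\phi(a)\le s^\top a$.
\item[(F2)] If $a$ minimizes $\phi+\psi$, with $\phi$ convex and $\psi$ differentiable, then $-\nabla\psi(a)\in\partial\phi(a)$.
\item[(F3)] The projection $\pi_\XM$ onto a closed convex set $\XM$ satisfies $\|\pi_\XM(a)-b\|\le\|a-b\|$ for all $b\in\XM$.
\end{itemize}

\subsection{ADMM}
For $\rho>0$, the augmented Lagrangian of~(\ref{eq:problem}) is
\[
L(x,y,\beta)=P(x,y)+\beta^\top(Ax+By-c)+\frac\rho2\|Ax+By-c\|^2 .
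\]
Batch ADMM takes $x_{t+1}$ to minimize $L(\cdot,y_t,\beta_t)$ and then sets
\begin{align}
y_{t+1}&\in\arg\min_y L(x_{t+1},y,\beta_t),\label{eq:y}\\
\beta_{t+1}&=\beta_t+\rho(Ax_{t+1}+By_{t+1}-c).\label{eq:beta}
\end{align}
As usual, the minimum in~(\ref{eq:y}) is assumed to be attained, with ties broken by a fixed rule. Apart from the constant $g(y_t)$, the objective of the $x$-step is $\LM_t=\frac1n\sum_{i=1}^n\LM_{t,i}$, where
\[
\LM_{t,i}(x)=f_i(x)+\beta_t^\top(Ax+By_t-c)+\frac\rho2\|Ax+By_t-c\|^2 .
\]

\section{Scalable Stochastic ADMM on General Convex Problems}
This section recalls the algorithm, states the theorem and compares the available arguments. The complete proof is in the Appendix. The separate algorithm that~\cite{zhao} gives for strongly convex problems is not treated here.

\subsection{Algorithm}
SCAS-ADMM keeps~(\ref{eq:y}) and~(\ref{eq:beta}), and computes $x_{t+1}$ by averaging projected steps along
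\begin{align}
p_m&=\nabla f_{i_m}(w_m)-\nabla f_{i_m}(x_t)+\nabla f(x_t)+A^\top\beta_t+\rho A^\top(Aw_m+By_t-c)\nonumber\\
&=\nabla\LM_{t,i_m}(w_m)-\nabla\LM_{t,i_m}(x_t)+\nabla\LM_t(x_t).\label{eq:p}
\end{align}
Algorithm~\ref{alg} gives the details. The step size $\eta_t>0$ and the integer $M_t\ge1$ may be any functions of the indices drawn before outer iteration $t$. For fixed $T$ there are finitely many possible runs, so all expectations below are finite sums.

\begin{algorithm}[htb]
\caption{SCAS-ADMM~\cite{zhao}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a closed convex set $\XM$, and $(x_0,y_0,\beta_0)$ with $x_0\in\XM$
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE $w_0=x_t$
\FOR{$m=0$ {\bfseries to} $M_t-2$}
\STATE Draw $i_m$ uniformly from $\{1,\dots,n\}$, independently of the past
\STATE $w_{m+1}=\pi_\XM(w_m-\eta_tp_m)$
\ENDFOR
\STATE $x_{t+1}=\frac1{M_t}\sum_{m=0}^{M_t-1}w_m$
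\STATE Compute $y_{t+1}$ and $\beta_{t+1}$ by~(\ref{eq:y}) and~(\ref{eq:beta})
\ENDFOR
\STATE {\bfseries Output:} $\bar x_T=\frac1T\sum_{t=1}^Tx_t$ and $\bar y_T=\frac1T\sum_{t=1}^Ty_t$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
Let every $f_i$ be $\nu_f$-smooth, and let $\nu_\LM>0$ be such that every $\LM_{t,i}$ is $\nu_\LM$-smooth. By the triangle inequality, any $\nu_\LM\ge\nu_f+\rho\|A\|^2$ will do. Let $D>0$ bound the diameter of $\XM$, and put
\[
G_t=\|\nabla\LM_t(x_t)\|,\qquad
\epsilon_t=\frac{D^2}{2M_t\eta_t}+\eta_t\left(\nu_\LM^2D^2+G_t^2\right).
\]

\begin{theorem}[Theorem 1 of~\cite{zhao}]\label{thm}
In this setting, let $f$ and $g$ be convex, and let $(x_*,y_*)$ be a solution of~(\ref{eq:problem}) with $x_*\in\XM$. For all $T\ge1$ and $\gamma>0$, the output of Algorithm~\ref{alg} satisfies
\begin{align}
&\EB\left[P(\bar x_T,\bar y_T)-P(x_*,y_*)+\gamma\|A\bar x_T+B\bar y_T-c\|\right]\nonumber\\
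&\qquad\le\frac1T\sum_{t=0}^{T-1}\EB\,\epsilon_t+\frac{\rho}{2T}\|B(y_0-y_*)\|^2+\frac{\|\beta_0\|^2+\gamma^2}{\rho T}.\label{eq:main}
\end{align}
\end{theorem}

The proof uses the feasibility of $(x_*,y_*)$ but not its optimality. It needs neither a saddle point of $L$ nor convexity of the individual $f_i$, both of which are assumed in~\cite{zhao}.

For the rates, write $K_t=\nu_\LM^2D^2+G_t^2$ and use the schedule of~\cite{zhao} with $M_t$ rounded up: $\eta_t=K_t^{-1}(t+1)^{-\delta}$ and $M_t=\lceil K_t(t+1)^{2\delta}\rceil$. Then $\epsilon_t\le(1+D^2/2)(t+1)^{-\delta}$ on every run, so the right side of~(\ref{eq:main}) is
\begin{itemize}
\item $O(1/T)$ when $\delta>1$;
\item $O(\log T/T)$ when $\delta=1$.
\end{itemize}

Our statement makes three conventions of~\cite{zhao} explicit. First, $x_0\in\XM$, which is used in their Lemmas~2 and~3. Second, $G_t$ is random, so $\epsilon_t$ appears under an expectation. Third, $\nu_\LM$ is a smoothness constant for all the components $\LM_{t,i}$. This holds for the constant constructed in their Lemma~1 and is used in their Lemma~2.\footnote{A constant valid only for the average $\LM_t$ would make the theorem false. In one dimension, take $A=c=y_0=\beta_0=0$, $B=\rho=x_0=1$, $g=0$, $\XM=[-1,1]$, $D=2$, $n=10^6$, $f_1(x)=nx^2/2$ and $f_i=0$ for $i>1$. Let $T=1$, $\eta_0=0.01$, $M_0=10^4$ and $\gamma=0.1$. With probability at least $0.99$ the index $1$ is never drawn, and then $w_m=\max\{1-m/100,-1\}$ and $x_1=-0.9799$. So the left side of~(\ref{eq:main}) exceeds $0.47$. But $\LM_0$ is $1$-smooth, and $\nu_\LM=1$ would make the right side $0.08$.}

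The idea of the proof is to compare everything with $L(\cdot,y_*,\beta_t)$, a convex function that the algorithm never evaluates. At $x_{t+1}$, optimality of the $y$-step bounds it from below. At each $w_m$, the gradient followed by the inner loop bounds it from above. Jensen's inequality joins the two bounds, and the result telescopes. The term left over at time $T$ contains $\|\beta_T\|^2/(2\rho)$. This pays for the constraint violation, because the averaged residual equals $(\beta_T-\beta_0)/(\rho T)$.

\subsection{Comparison to Related Proofs}\label{sec:compare}
Table~\ref{table} compares related analyses by the algorithm they cover, the framework they use, and the multipliers they need in addition to $\beta_t$.

\begin{table}[htb]
\caption{Comparison to related proofs (VI: variational inequality)}\label{table}
\small
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Analysis & Algorithm & Framework & Extra multipliers\\ \hline\hline
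Wang--Banerjee~\cite[Thm.~1]{wang} & batch ADMM & direct & optimal\\ \hline
Davis--Yin~\cite{davis} & batch ADMM & dual splitting & optimal\\ \hline
Ouyang et al.~\cite{ouyang} & STOC-ADMM & VI & test\\ \hline
Bai et al.~\cite{bai} & AS-ADMM & VI & auxiliary, optimal\\ \hline
Zhao et al.~\cite{zhao} & SCAS-ADMM & VI & auxiliary, test\\ \hline
This paper & SCAS-ADMM & direct & none\\ \hline
\end{tabular}
\end{center}
\end{table}

The saving over~\cite{zhao} lies in the ADMM part of the argument. Their Lemmas~4 and~5, taken from~\cite{zhong} without proof, are no longer needed. Neither are the auxiliary multipliers, the terms $\|B(y_t-y_{t+1})\|^2$ that must cancel between those lemmas, or the operator and its averaging inequality. One delicate step also disappears. At the end of the proof in~\cite{zhao}, a test multiplier that depends on the run is inserted into an expectation bound stated for a fixed one. This can be repaired by maximizing before taking expectations, as in~\cite{ouyang}. The present proof has no such step.

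The inner loop estimate, our Lemma~\ref{lem:inner}, is not new. It is Zinkevich's regret bound~\cite{zinkevich} combined with the gradient bound of~\cite{zhao}, and we prove it in full.

The closest precedent for Lemma~\ref{lem:outer} is the work of Wang and Banerjee~\cite{wang}. They telescope the same potential to bound the objective of batch ADMM, and bound the constraint violation separately in terms of an optimal multiplier. Davis and Yin~\cite{davis} derive a related inequality by splitting the dual problem. Reading the averaged violation from the last multiplier is familiar from dual subgradient methods~\cite{nedic}. Yu and Neely~\cite{yu} keep the final squared multiplier for this purpose, again together with an optimal multiplier. Passing through a point with one block current and the other optimal parallels the three-point and four-point properties of Csisz\'ar and Tusn\'ady~\cite{csiszar} for alternating minimization.

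What we add is the two-sided estimate of $L(\cdot,y_*,\beta_t)$, which handles the inner averaging, the $y$-step and the multiplier step at once, and the resulting direct derivation of~(\ref{eq:main}).

\section{Conclusion}
We have proved the general convex convergence theorem for SCAS-ADMM from two expansions of one square and the regret bound for projected gradient steps. The ADMM part of the proof does not use how the inner iterates are generated. It therefore applies to any inner solver that returns the average of its iterates.

\newpage
\appendix

\section{Notations for Proof}
Translating $x$ and $y$ and subtracting constants from $f$ and $g$ preserves both the algorithm and the claim. Since $Ax_*+By_*=c$, we may therefore assume
\[
x_*=0\in\XM,\qquad y_*=0,\qquad c=0,\qquad f(0)=g(0)=0 .
\]
Then $\nabla\LM_t(w)=\nabla f(w)+A^\top\beta_t+\rho A^\top(Aw+By_t)$. Define a potential, and the average linearized regret of the $t$th inner loop, by
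\[
V_t=\frac1{2\rho}\|\beta_t\|^2+\frac\rho2\|By_t\|^2,\qquad
R_t=\frac1{M_t}\sum_{m=0}^{M_t-1}\nabla\LM_t(w_m)^\top w_m .
\]

\section{Lemmas for the Proof of Theorem~\ref{thm}}

\begin{lemma}\label{lem:outer}
On every run, $P(x_{t+1},y_{t+1})+V_{t+1}\le V_t+R_t$.
\end{lemma}
\begin{proof}
Consider the convex function
\[
h(x)=f(x)+\frac1{2\rho}\|\beta_t+\rho Ax\|^2,
\]
which is $L(x,y_*,\beta_t)$ up to a constant. We show that $h(x_{t+1})$ lies between the two sides.

By~(\ref{eq:y}), (\ref{eq:beta}) and (F2), we have $-B^\top\beta_{t+1}\in\partial g(y_{t+1})$. Substitute $\beta_t+\rho Ax_{t+1}=\beta_{t+1}-\rho By_{t+1}$, expand the square, and apply (F1) to $g$:
\[
h(x_{t+1})=f(x_{t+1})-\beta_{t+1}^\top By_{t+1}+V_{t+1}\ \ge\ P(x_{t+1},y_{t+1})+V_{t+1}.
\]
For any $w$, apply (F1) to $f$ and expand the square as it stands:
\begin{align*}
h(w)&\le\nabla f(w)^\top w+\frac1{2\rho}\|\beta_t\|^2+\beta_t^\top Aw+\frac\rho2\|Aw\|^2\\
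&=V_t+\nabla\LM_t(w)^\top w-\frac\rho2\|Aw+By_t\|^2 .
\end{align*}
Dropping the last term and using Jensen's inequality gives $h(x_{t+1})\le\frac1{M_t}\sum_{m=0}^{M_t-1}h(w_m)\le V_t+R_t$.
\end{proof}

\begin{lemma}\label{lem:inner}
$\EB R_t\le\EB\,\epsilon_t$.
\end{lemma}
\begin{proof}
Condition on the run before outer iteration $t$. This fixes $x_t$, $\LM_t$, $\eta_t$, $M_t$ and $G_t$. For the analysis, let the inner loop take one more step, $m=M_t-1$, whose result is not used.

All iterates $x_t$ and $w_m$ lie in the convex set $\XM$, so~(\ref{eq:p}) gives $\|p_m\|\le\nu_\LM D+G_t$, and hence $\frac12\|p_m\|^2\le\nu_\LM^2D^2+G_t^2$. By (F3), $\|w_{m+1}\|^2\le\|w_m-\eta_tp_m\|^2$. Therefore
\[
p_m^\top w_m\le\frac{\|w_m\|^2-\|w_{m+1}\|^2}{2\eta_t}+\eta_t\left(\nu_\LM^2D^2+G_t^2\right).
\]
Average over $m=0,\dots,M_t-1$. The right side telescopes to at most $\epsilon_t$, because $\|w_0\|\le D$. The left side has the same conditional expectation as $R_t$, because by~(\ref{eq:p}) the mean of $p_m$ given $w_m$ is $\nabla\LM_t(w_m)$. Taking the expectation over the earlier run finishes the proof.
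\end{proof}

\section{Proof of Theorem~\ref{thm}}
\begin{proof}
Summing Lemma~\ref{lem:outer} over $t$ and using the convexity of $P$, we get
\[
T\,P(\bar x_T,\bar y_T)\le V_0-V_T+\sum_{t=0}^{T-1}R_t .
\]
Summing~(\ref{eq:beta}) gives $\rho T(A\bar x_T+B\bar y_T)=\beta_T-\beta_0$. Since $\gamma\|\beta\|\le\frac12(\|\beta\|^2+\gamma^2)$ for every $\beta$,
\[
T\gamma\|A\bar x_T+B\bar y_T\|\le\frac{\gamma\|\beta_T\|+\gamma\|\beta_0\|}{\rho}\le V_T+\frac{\|\beta_0\|^2}{2\rho}+\frac{\gamma^2}{\rho}.
\]
When the two inequalities are added, $V_T$ cancels. Thus, on every run,
\[
T\Big(P(\bar x_T,\bar y_T)+\gamma\|A\bar x_T+B\bar y_T\|\Big)\le\sum_{t=0}^{T-1}R_t+\frac\rho2\|By_0\|^2+\frac{\|\beta_0\|^2+\gamma^2}{\rho}.
\]
Divide by $T$, take expectations and apply Lemma~\ref{lem:inner} to obtain~(\ref{eq:main}).
\end{proof}

\end{document}
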